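# More Views for Testing than for Training: Bayes Consistency of Smallest and Random Quantized Networks under Data Interpolating Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Interpolating Prediction (DIP) classifies an input by averaging a network over randomly mixed copies of it, which we call views. We study what DIP learns when it is trained to zero error on noisy labels. The labels are binary with an arbitrary conditional distribution, the inputs have a bounded density on a cube of fixed dimension, and the mixing strength is fixed. Each of the $n$ training examples receives $S$ views, drawn once, and the majority of the network's binary outputs on them must equal the label. The learner returns either a smallest quantized ReLU network with this property, or a random one from a sufficiently wide and deep architecture with $o(n)$ units. It predicts by a majority over $R$ fresh views.

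When $S\to\infty$ and $S$ is at most a small power of $n$, we determine the limiting test error as a function of $\lim R/S$. It is the Bayes error if $R/S\to\infty$, and the nearest neighbor error if $R=S$. For fixed $S$, consistency can fail for every $R$. Thus the bias of sample mixing and the damage from memorized noise can be removed together, using a single network.

## 1 Introduction

Mixup (Zhang et al., 2018) trains a classifier on convex combinations of examples. These combinations do not follow the data distribution, and the resulting decision boundary can be wrong (Chidambaram et al., 2022). Shimada et al. (2019) addressed this problem with DIP, which makes mixing a part of the classifier. The network is averaged over $S$ views inside the training loss, and is averaged again at test time. Carratino et al. (2022) later derived a different test-time correction.

The basic question about DIP is whether it finds the optimal decision boundary. Its original analysis improves a Rademacher bound by a constant factor, which does not answer this question. The answer also has to allow for overfitting. In the CIFAR experiments of Shimada et al., the networks with $S=4$ have almost zero training error. They are then evaluated with 500 views.

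Networks that fit noisy labels often overfit in a *tempered* way, meaning that their error stays between the Bayes error and chance (Mallinar et al., 2022). Manoj and Srebro (2023) proved this for the shortest interpolating program. Harel et al. (2024) proved it for smallest and for random interpolating threshold networks with binary weights. Under independent label flips with probability $\varepsilon$, these rules have limiting error $2\varepsilon(1-\varepsilon)$, so they are inconsistent. Consistency can be recovered by designing spiky activations (Haas et al., 2023), or, for nearest neighbors, by averaging many classifiers trained on subsamples (Hall and Samworth, 2005).

In this paper, we show that DIP makes one smallest or random quantized ReLU network Bayes consistent. We assume a bounded input density in fixed dimension, binary votes, and a slowly growing number of training views that are drawn once. We need no teacher network and no condition on the label noise, and the mixing strength does not tend to zero. We also obtain the exact limiting error, which depends on the two numbers of views only through their ratio. In particular, equal numbers of training and test views give the nearest neighbor error of Cover and Hart (1967).

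The proof starts from one observation. The probability that a fixed network fits the random training views is the *likelihood of the labels* under its DIP classifier. Hence a fitting network with a short description has high likelihood. We construct fitting networks whose size matches the conditional entropy of the labels. At this size, the $S$-view vote has to reproduce the true conditional distribution, and a larger vote finds its mode. Nakkiran and Bansal (2020) conjectured related sampling behavior for ordinary interpolators.

## 2 Method

### 2.1 Data Interpolating Prediction by Voting

Let $\Omega=[0,1]^d$, and let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. copies of $(X,Y)\in\Omega\times\{0,1\}$. Throughout, $d$ is fixed and the law $\mu$ of $X$ has a density bounded by $\bar p$. The function $\eta(x)=\mathbb P(Y=1\mid X=x)$ is arbitrary. The Bayes error and the conditional entropy are

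$$
L^*=\int\min(\eta,1-\eta)\,d\mu,\qquad H=-\int\big(\eta\ln\eta+(1-\eta)\ln(1-\eta)\big)\,d\mu .
$$

Fix $\alpha>0$. Following Shimada et al., let $\lambda\sim\mathrm{Beta}(\alpha+1,\alpha)$ and $\psi(x,x',\lambda)=\lambda x+(1-\lambda)x'$. For a finite measure $\nu$ on $\Omega$, put

$$
T_\nu h(x)=\int\mathbb E_\lambda\, h(\psi(x,x',\lambda))\,\nu(dx').
$$

Let $\hat\mu$ be the empirical distribution of the training inputs. A *view* of $x$ is $\psi(x,x',\lambda)$ with $x'\sim\hat\mu$ and an independent $\lambda$. The DIP score of a base classifier $h:\Omega\to\{0,1\}$ is $f=T_{\hat\mu}h$.

Finite numbers of views are always odd. Define

$$
B_R(t)=\mathbb P\big(\mathrm{Bin}(R,t)>R/2\big),\qquad B_\infty(t)=\mathbf 1\{t>1/2\}.
$$

A majority over $R$ independent views of $x$ predicts 1 with probability $B_R(f(x))$. Its test error is

$$
L_R(h)=\int\big[\eta\,(1-B_R(f))+(1-\eta)\,B_R(f)\big]\,d\mu .
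$$

### 2.2 Optimization to Zero Training Error

Draw $S$ independent views $z_{i1},\dots,z_{iS}$ of each $x_i$, and keep them fixed. Let $D$ consist of the sample and these views. We say that $h$ *fits* $D$ if

$$
\mathbf 1\Big\{\frac1S\sum_{j=1}^S h(z_{ij})>\frac12\Big\}=y_i\qquad\text{for every } i .
$$

This means that the label-preserving Monte Carlo objective of DIP is zero for the 0–1 loss.

Put $m=\lceil(\log_2 n)^2\rceil$ and $V=2^{(d+3)m}$. A *network* is a layered, fully connected ReLU network with weights in $\{-1,0,1\}$ and integer biases in $[-V,V]$. It has one output unit, and it votes 1 when that unit is positive. If it has $w$ weights, zeros included, and $u$ units, its *size* is

$$
|h|=w\ln3+u\ln(8V+4).
$$

This is its storage cost in nats. There are at most $2^u$ architectures with $u$ units, so $\sum_h e^{-|h|}\le1$.

We consider analogues of the two rules of Harel et al. (2024). Here $\theta$ is the absolute constant of Theorem 3.

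- **Smallest network.** Return any fitting network of minimum size.
- **Random network.** Fix an architecture with at least $\ln^5 n$ hidden layers, at least $n^{1-\theta}$ units in each of them, and $o(n)$ units in total. Draw its parameters uniformly among those that fit.

The second rule uses far more weights than there are training views. Either rule may return anything if no network fits. We write $\hat h$ for the output and $\hat f=T_{\hat\mu}\hat h$.

### 2.3 Consistent or Tempered

Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *There is $c=c(d,\alpha)>0$ with the following property. Suppose that $S\to\infty$ and $S\le n^c$. For either rule, $\hat h$ fits $D$ with probability tending to one, and the following limits hold in probability.*

1. *The $S$-view vote learns the conditional distribution:*
$$\int\big(B_S(\hat f)-\eta\big)^2\,d\mu\to0 .$$
2. *If $R/S\to\infty$, or if $R=\infty$, then $L_R(\hat h)\to L^*$.*
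3. *If $R/S\to\rho\in(0,\infty)$, then*
$$
L_R(\hat h)\to L^*+\int|2\eta-1|\;\Phi\big(-\sqrt\rho\,|\Phi^{-1}(\eta)|\big)\,d\mu. \tag{1}
$$
4. *If $R/S\to0$ and $0<\eta<1$ almost everywhere, then $L_R(\hat h)\to1/2$.*
5. *For the smallest network, $|\hat h|/n\to H$.*

*If $\mu(\eta\notin\{0,\frac12,1\})>0$, then $R/S\to\infty$ is also necessary for consistency.*

The growth of $S$ cannot be dropped.

**Proposition 1.** *Fix $d$, $\alpha$ and $S$. There are $\delta>0$ and a distribution with uniform $\mu$ such that, for either rule,*

$$
\mathbb P\Big(\inf_R L_R(\hat h)\ge L^*+\delta\Big)\to1 .
$$

*The same lower bound holds for the error of $\hat h$ on unmixed test inputs.*

For $S=1$, this covers label-preserving Mixup with fixed views, with or without test-time mixing. The proofs are in Appendices C and D.

### 2.4 Generalization Bound via Description Length

We first give a bound that applies beyond neural networks. Let $\mathcal H$ be a countable family of Borel classifiers. Let $\pi\ge0$ satisfy $\sum_{h\in\mathcal H}\pi(h)\le1$. Both are chosen before seeing the data. A learning rule has *cost* $K=K(D)\in[0,\infty]$ if, whenever $K<\infty$,

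$$
\mathbb P(\hat h=h\mid D)\le e^K\,\pi(h)\,\mathbf 1\{h\text{ fits }D\}\qquad\text{for all }h\in\mathcal H. \tag{2}
$$

For the smallest network, take $\pi(h)=e^{-|h|}$ and let $K$ be the minimum size. For the random network, take $\pi$ uniform and $K=-\ln\pi\{h:h\text{ fits }D\}$.

**Theorem 2.** *There are $c_1=c_1(d,\alpha)>0$ and $C=C(d,\alpha,\bar p)$ with the following property. For $S\le n^{c_1}$ and any rule of cost $K$, with probability at least $1-Cn^{-c_1}$,*

$$
2\int\big(B_S(\hat f)-\eta\big)^2\,d\mu\ \le\ \frac Kn-H+Cn^{-c_1}.
$$

The bound charges only for the cost in excess of $nH$. It can therefore tend to zero although all the noise is memorized. It also allows for the reuse of the training inputs as mixing partners, which makes the DIP class depend on the sample. The proof is in Appendix A.

We next construct networks that have almost no excess cost. Call the training views *separated* if:

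- no two of them lie in the same half-open dyadic cube of side $2^{-m}$;
- every coordinate $t$ of every view is less than 1, and the fractional part of $2^mt$ is at most $1-2^{-m}$.

Call $g:\Omega\to(0,1)$ *admissible* if its values are multiples of $2^{-m}$ and it is constant on each cube of a dyadic grid with at most $\sqrt n$ cubes. Let $P_i(g)$ be the probability that independent $\mathrm{Bernoulli}(g(z_{ij}))$ votes, $j=1,\dots,S$, have majority $y_i$. Put

$$
W(g)=\sum_{i=1}^n\log_3\frac1{P_i(g)} .
$$

**Theorem 3.** *There is an absolute constant $\theta\in(0,1/10)$ with the following property. Suppose that $n\ge n_0(d)$, that $S\le n^\theta$, that the views are separated, and that $g$ is admissible with $W(g)\le n$. Then some network fits $D$ and has at most $W(g)+n^{1-\theta}$ weights, $n^{1-\theta}$ units and $\ln^5n$ layers. Its activations on the training views are at most $2^{(d+2)m}$.*

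The coefficient 1 in front of $W(g)$ is essential for Theorem 1. Manoj and Srebro (2023) and Harel et al. (2024) obtain a sharp coefficient when each input has a prescribed output. They store a seed for a pseudorandom generator, and we use the same idea. Here only majorities are prescribed, and the network sees each view without knowing which example produced it. Choosing and storing all $nS$ votes would be too expensive. Appendix B chooses the votes while it encodes them.

## 3 Effect of the Number of Views

Table 1 evaluates the limits in Theorem 1 for deterministic labels that are flipped independently with probability $\varepsilon$. The entries come from the formulas, and no experiments were run.

**Table 1: Limiting misclassification rate (%) as a function of $\rho=\lim R/S$.**

| $\varepsilon$ | $\rho=0$ | $1/4$ | $1$ | $4$ | $16$ | $\infty$ |
|---|---|---|---|---|---|---|
| 0.1 | 50 | 30.9 | 18.0 | 10.4 | 10.0 | 10 |
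| 0.2 | 50 | 40.2 | 32.0 | 22.8 | 20.0 | 20 |
| 0.3 | 50 | 45.9 | 42.0 | 35.9 | 30.7 | 30 |

**Remarks:** The two numbers of views have different roles. A growing $S$ removes the bias caused by mixing, and a growing $R/S$ removes the effect of memorization. At $\rho=1$, formula (1) equals $\int2\eta(1-\eta)\,d\mu$, the nearest neighbor error.

The limit worsens when $S$ increases relative to $R$. The reason is that, at noisy inputs, the learned score lies only about $S^{-1/2}$ from the threshold $1/2$. This agrees qualitatively with Nabarro et al. (2022), who found that averaging more logits in training is harmful when test-time augmentation is absent.

## 4 Conclusion

We determined the limiting error of DIP for smallest and random fitting quantized ReLU networks. The result holds for every bounded input density on a cube and every conditional distribution of binary labels. These rules are Bayes consistent when the number of training views grows at most as a small power of $n$, tends to infinity, and is negligible compared with the number of test views.

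Zero training error refers here to the fixed training views. With fresh views, the classifier need not reproduce the noisy labels. The results do not cover gradient descent, averaging of real-valued logits, or views redrawn at every step. The exponents are small and depend on the dimension, and we have not determined the largest admissible $S$.

## A Proof of Theorem 2

Constants $C$ depend only on $d,\alpha,\bar p$ and may change from line to line. Put

$$
\alpha_0=\min(\alpha,1),\qquad b=n^{-1/(2d+4)},\qquad \gamma=\frac{\alpha_0}{32d(d+2)} .
$$

### A.1 Preliminaries

We use three elementary facts.

First, an interval of length $t$ contains $\lambda$ with probability at most $Ct^{\alpha_0}$. The density of $\lambda$ is unimodal, so its $L^1$ distance from its translate by $t$ is also at most $Ct^{\alpha_0}$. Taking $t=\pi/|s|$ gives

$$
|\mathbb E e^{is\lambda}|\le C|s|^{-\alpha_0}. \tag{3}
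$$

Second, $B_S$ is $\sqrt S$-Lipschitz. Indeed, for $S=2k+1$,

$$
0\le B_S'(t)=S\binom{2k}k(t(1-t))^k\le S\binom{2k}k4^{-k}\le\sqrt S .
$$

Third, let $\Delta$ be the supremum of $|n^{-1}\sum_i\phi(x_i,y_i)-\mathbb E\phi(X,Y)|$ over functions $\phi$ that are bounded by 1 and 1-Lipschitz in $x$. Rounding $x$ to a grid of side $s$ gives $\mathbb E\Delta\le C(s+\sqrt{s^{-d}/n})$. With $s=n^{-1/(d+2)}$, we obtain

$$
\mathbb E\Delta\le Cb^2. \tag{4}
$$

### A.2 Every DIP Score Is Nearly Lipschitz

Extend a Borel function $h:\Omega\to[0,1]$ by zero. Let $h_b$ be its convolution with the $N(0,b^2I)$ density, and put $r_h=h-h_b$. Then $0\le h_b\le1$, the function $h_b$ is $b^{-1}$-Lipschitz, and $|r_h|\le1$.

The next argument is in the spirit of velocity averaging (Golse et al., 1988).

**Lemma 1.** *There are a constant $C_1$ and an event $\mathcal G$ of probability at least $1-C/n$ on which*

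$$
\int|T_\nu r_h|\,d\mu\le C_1n^{-\gamma}
$$

*for all Borel $h:\Omega\to[0,1]$, all measures $0\le\nu\le\hat\mu$, and also for $\nu=\mu$.*

*Proof.* Let $\mathcal G$ be the event that $\hat\mu(A)\le\mu(A)+n^{-1/4}$ for every slab $A$. Slabs have finite VC dimension, so the Vapnik–Chervonenkis inequality gives the probability bound. On $\mathcal G$, each $\nu$ in the statement gives mass at most $Cb^{1/4}$ to every slab of half-width $b^{1/4}$.

Write $\mathcal F$ for the Fourier transform. If $|\xi|\ge b^{-1/2}$, then (3) gives

$$
\mathbb E_\lambda|\mathcal F\nu((1-\lambda)\xi)|^2
\le\iint\min\{1,C|\xi\cdot(x-x')|^{-\alpha_0}\}\,\nu(dx)\,\nu(dx')
\le Cb^{\alpha_0/4}.
$$

For the last step, split the integral according to whether $|\xi\cdot(x-x')|\le|\xi|b^{1/4}$.

Let $G_\lambda(v)=\int r_h(v+(1-\lambda)x')\,\nu(dx')$. Then

$$
|\mathcal FG_\lambda(\xi)|=|\mathcal Fh(\xi)|\,\big(1-e^{-b^2|\xi|^2/2}\big)\,|\mathcal F\nu((1-\lambda)\xi)| .
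$$

For $|\xi|\le b^{-1/2}$, the middle factor is at most $b$. Since $\|h\|_{L^2(\mathbb R^d)}\le1$, Plancherel's theorem yields $\mathbb E_\lambda\|G_\lambda\|_2^2\le Cb^{\alpha_0/4}$.

Finally, $T_\nu r_h(x)=\mathbb E_\lambda G_\lambda(\lambda x)$, and

$$
\int_\Omega|G_\lambda(\lambda x)|\,dx\le\min\{1,\lambda^{-d/2}\|G_\lambda\|_2\}.
$$

As $\mathbb P(\lambda<\tau)\le C\tau$, we obtain

$$
\int|T_\nu r_h|\,d\mu\le C\tau+C\tau^{-d/2}b^{\alpha_0/8}.
$$

With $\tau=b^{\alpha_0/(8d)}$, this is at most $Cb^{\alpha_0/(16d)}=Cn^{-\gamma}$. ∎

### A.3 From Fitting to Likelihood

Set $c_1=\gamma/6$ and $\epsilon=n^{-c_1}$. Then $S\le1/\epsilon$ and $1/n\le b\le\epsilon^6$. Write $q_1(t)=t$ and $q_0(t)=1-t$, and define

$$
\ell(t,y)=-\ln\frac{q_y(t)+\epsilon}{1+2\epsilon},\qquad\beta=\ln(3/\epsilon).
$$

The loss $\ell$ takes values in $[0,\beta]$ and is $\epsilon^{-1}$-Lipschitz in $t\in[0,1]$.

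Fix $h\in\mathcal H$ and let $F_h=B_S(T_{\hat\mu}h)$. Given the sample, the views are independent, so $h$ fits with probability exactly $\prod_iq_{y_i}(F_h(x_i))$. Therefore

$$
\mathbb E\Big[\mathbf 1\{h\text{ fits}\}\exp\Big(\sum_i\ell(F_h(x_i),y_i)\Big)\ \Big|\ (x_i,y_i)_{i\le n}\Big]\le(1+2\epsilon)^n. \tag{5}
$$

Lemma 1 controls $T_{\hat\mu}r_h$ under $\mu$, but we also need control at the training inputs. Put

$$
\nu_i^-=\frac1n\sum_{j<i}\delta_{x_j},\qquad\nu_i^+=\frac1n\sum_{j>i}\delta_{x_j}.
$$

For each sign, let $N_\pm(h)$ count the indices $i$ for which

$$
|T_{\nu_i^\pm}r_h(x_i)|>\epsilon^3\qquad\text{and}\qquad\int|T_{\nu_i^\pm}r_h|\,d\mu\le C_1\epsilon^6 .
$$

Given $x_1,\dots,x_{i-1}$, index $i$ is counted by $N_-$ with probability at most $C_1\epsilon^3$, by Markov's inequality. Iterating gives

$$
\mathbb Ee^{2\beta N_-(h)}\le(1+9C_1\epsilon)^n .
$$

Revealing the inputs in reverse order gives the same bound for $N_+$. Define

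$$
\Psi_h=\mathbf 1\{h\text{ fits}\}\exp\Big(\sum_i\ell(F_h(x_i),y_i)+\beta N_-(h)+\beta N_+(h)\Big).
$$

The counts depend only on the inputs. Thus (5) and Cauchy–Schwarz imply $\mathbb E\Psi_h\le e^{C\epsilon n}$.

We now sum against the prior, as in minimum description length arguments (Barron and Cover, 1991). By (2),

$$
\mathbb E\big[e^{-K}\Psi_{\hat h}\big]\le\sum_h\pi(h)\,\mathbb E\Psi_h\le e^{C\epsilon n}.
$$

There is nothing to prove when $K=\infty$. Otherwise $\hat h$ fits, and outside an event of probability $e^{-\epsilon n}$, Markov's inequality gives

$$
\sum_i\ell(F_{\hat h}(x_i),y_i)+\beta N_-(\hat h)+\beta N_+(\hat h)\le K+C\epsilon n. \tag{6}
$$

### A.4 From Training to Testing

Work on $\mathcal G$. Write $F=F_{\hat h}$ and $G=B_S(T_{\hat\mu}\hat h_b)$. On $\mathcal G$, the integral condition in the definition of $N_\pm$ always holds. An index counted by neither $N_-$ nor $N_+$ therefore satisfies

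$$
|T_{\hat\mu}r_{\hat h}(x_i)|\le2\epsilon^3+1/n\le3\epsilon^3 .
$$

At such an index, the losses of $F$ and $G$ differ by at most $3\epsilon^2\sqrt S\le3\epsilon$. At every other index, the loss of $G$ is at most $\beta$. Hence (6) gives

$$
\frac1n\sum_i\ell(G(x_i),y_i)\le\frac Kn+C\epsilon .
$$

The supremum and the Lipschitz constant in $x$ of $\ell(G(x),y)$ are both at most $3\epsilon^{-2}/b$. By (4), $\Delta\le Cb^2/\epsilon$ with probability at least $1-\epsilon$. The empirical and population losses of $G$ then differ by at most $Cb\epsilon^{-3}\le C\epsilon$.

By Lemma 1, replacing $G$ with $F$ changes the population loss by at most $C_1\epsilon^5\sqrt S\le C\epsilon$. Thus

$$
\mathbb E_{X,Y}\,\ell(F(X),Y)\le K/n+C\epsilon .
$$

Put $F_\epsilon=(F+\epsilon)/(1+2\epsilon)$. The left side equals

$$
H+\int\mathrm{KL}\big(\mathrm{Ber}(\eta)\,\|\,\mathrm{Ber}(F_\epsilon)\big)\,d\mu\ \ge\ H+2\int(F_\epsilon-\eta)^2\,d\mu,
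$$

by Pinsker's inequality. Since $|F_\epsilon-F|\le\epsilon$, the bound follows. The total failure probability is at most $C/n+e^{-\epsilon n}+\epsilon\le C\epsilon$. ∎

## B Proof of Theorem 3

We take $n$ large and choose $\theta$ at the end. The notation $\tilde O$ hides powers of $\log n$ and constants depending on $d$. Write $W=W(g)$ and $N=\lceil n^{3\theta}\rceil$.

### B.1 Blocks and Seeds

The *key* of a view is the integer $\kappa\in[0,2^{dm})$ obtained by interleaving the first $m$ binary digits of its coordinates. The views have distinct keys, and each cube of the grid of $g$ corresponds to an interval of keys.

Sort the views by key. Cut them into consecutive blocks, each containing at most $N$ views and lying in one grid cube. This can be done with

$$
J\le nS/N+\sqrt n\le2n^{1-2\theta}
$$

blocks. The function $g$ is constant on each block.

A *seed* is a string over $\{0,1,2\}$ of length at most $2mN$. Pad it with zeros to that length and write each digit with two bits. By concatenating bits, a seed $s$ and a key $\kappa$ give an element of the field $\mathbb F$ with $2^{4mN+dm}$ elements.

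Let $Q$ be a polynomial over $\mathbb F$ of degree less than $2N$. The pair $(Q,s)$ assigns votes to a block as follows. The view with key $\kappa$ votes 1 if the first $m$ bits of $Q(s,\kappa)$, read as an integer, are less than $2^mg$.

If $Q$ is uniform, its values at any $2N$ distinct points are independent and uniform. So each seed produces independent $\mathrm{Bernoulli}(g)$ votes on the block. Moreover, distinct seeds of the same length produce pairwise independent vote vectors.

### B.2 Choosing the Votes

We fix the votes block by block, using the method of conditional probabilities. Votes that are not yet fixed are regarded as independent $\mathrm{Bernoulli}(g)$ variables. Let $\Pi_t$ be the conditional probability that all $n$ majorities are correct after $t$ blocks are fixed. Then $\Pi_0=3^{-W}$.

The *state* before block $t$ lists, for each example with a view in that block, how many 1-votes it has already received. There are at most $(S+1)^N$ states. Call a state *live* if each of these examples still has positive probability of a correct majority.

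Fix a block and a live state. For a vote vector $u$ on the block, let

$$
M(u)=\prod_{i\text{ meeting the block}}\frac{\mathbb P(\text{majority }i\text{ is correct}\mid\text{state},u)}{\mathbb P(\text{majority }i\text{ is correct}\mid\text{state})}.
$$

Choosing $u$ multiplies $\Pi_{t-1}$ by $M(u)$. Under independent Bernoulli votes, $\mathbb EM=1$. Each $u$ has probability at least $2^{-mN}$, so $M\le2^{mN}$. Consequently,

$$
M\le\frac12+\sum_{k=0}^{mN}\frac{3^{k+1}}2\,\mathbf 1\{M\ge3^k/2\}.
$$

Taking expectations, we find $k\in\{0,\dots,mN\}$, depending only on the block and the state, such that

$$
\mathbb P(M\ge3^k/2)\ge\frac{3^{-k-1}}{mN+1}.
$$

Let $k_0=\lceil\log_3(6(mN+1))\rceil$, so that $k+k_0\le2mN$. For uniform $Q$, count the seeds of length $k+k_0$ whose votes satisfy $M\ge3^k/2$. This count has mean at least 2. By pairwise independence, its variance is at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/2$.

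Draw $N^2$ independent polynomials. Since $J(S+1)^N2^{-N^2}<1$, there is one list of $N^2$ polynomials that contains a successful polynomial for every block and every live state. Fix this list.

Now process the blocks in order. If $\Pi_{t-1}>0$, the state is live. We can then choose a listed polynomial and a seed of length $k_t+k_0$ such that

$$
\Pi_t\ge3^{k_t}\,\Pi_{t-1}/2>0 .
$$

At the end all votes are fixed, so $\Pi_J=1$. Thus every majority is correct. Multiplying the inequalities gives $\sum_tk_t\le W+J$. The total length of the seeds is at most

$$
W+J(k_0+1)=W+\tilde O(n^{1-2\theta}).
$$

Pack the seeds into rows of length $N^2$, starting a new row whenever the next seed does not fit. Every row but the last wastes at most $2mN$ positions. We will ensure $N^2\le\sqrt n$. Since $W\le n$, the number $A$ of rows satisfies

$$
AN^2\le W+\tilde O(n^{1-2\theta}),\qquad A=\tilde O(n^{1-6\theta}). \tag{7}
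$$

### B.3 Building the Network

**Basic operations.** One unit copies a nonnegative number to the next layer, and adding two copies doubles it. On bits, $(1-a)_+$ and $(a+a'-1)_+$ compute NOT and AND. Hence networks can evaluate Boolean circuits and convert bits to integers.

For $v\in[0,2^r)$, the expression

$$
(v-2^{r-1}+1)_+-(v-2^{r-1})_+
$$

equals the leading bit of $v$, unless $v\in(2^{r-1}-1,2^{r-1})$. Multiply this bit by $2^{r-1}$ through repeated doubling, subtract it from $v$, and repeat. This extracts all bits of an $r$-bit integer in depth $O(r^2)$ and width $O(r)$.

Applied to $2^{2m}t$, where $t$ is a coordinate of a training view, this procedure extracts the first $m$ digits of $t$ exactly. Indeed, the second separation condition excludes the exceptional intervals. So the network can compute the key.

**Table lookup.** Let $0=\tau_1<\dots<\tau_I<2^{dm}$ be integers, with $I\le n$. Let $e_1,\dots,e_I$ be ternary strings of equal length, and put $e_0=0$. Given an integer $\kappa\in[0,2^{dm})$, we want $e_a$ for the largest $a$ with $\tau_a\le\kappa$.

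Use one layer with the $I$ units

$$
(3\kappa+1-3\tau_a)_+\equiv\mathbf 1\{\tau_a\le\kappa\}\pmod3,
$$

fed by three copies of $\kappa$. The next layer has one unit for each position $l$ of the strings. Its weight from unit $a$ is the element of $\{-1,0,1\}$ congruent to $e_{a,l}-e_{a-1,l}$ modulo 3, and its bias is $3n2^{dm}$. Its input is an integer in $[0,6n2^{dm}]$. By telescoping, this integer is congruent to the desired digit. Bit extraction and reduction modulo 3 recover the digit. Between these two layers, the table uses exactly one weight per stored digit.

**Assembly.** The network performs four steps.

1. It computes the key.
2. It looks up the record of the block containing the key. A record has $O(m)$ digits. It gives the value of $g$, the index of the polynomial, and the row, offset and length of the seed.
3. It uses the row number to look up that row in the table of seeds.
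4. It recovers the digits of the row, cuts out the seed, evaluates the polynomial and returns the vote.

The key and the record are carried forward by $\tilde O(1)$ copying units per layer.

In step 4, the $N^2$ polynomials are hard-wired. Multiplication in $\mathbb F$ is a fixed bilinear map over $\mathbb F_2$, and $dm\le N$ for large $n$. With balanced trees for selections, products and sums, the Boolean part of this step has size $N^{O(1)}$ and depth $O(\log^2N)$, with absolute implied constants. Including bit extraction and all copying, step 4 therefore uses $\tilde O(N^{C_2})$ weights and units, for an absolute constant $C_2\ge2$. Choose $\theta=1/(12C_2)$. Then this number and $N^2$ are both at most $\sqrt n$ for large $n$.

In steps 1 and 2, every layer has width $\tilde O(1)$, except for one layer of width $J+\tilde O(1)$. The two layers of step 3 have widths $A+\tilde O(1)$ and $N^2+\tilde O(1)$. By (7), the total number of weights is at most

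$$
AN^2+\tilde O(A+J+\sqrt n)\le W+n^{1-\theta}.
$$

The number of units is $\tilde O(A+J+\sqrt n)\le n^{1-\theta}$. The depth is $O(m^2)\le\ln^5n$. All biases, and all activations on the training views, have absolute value at most $2^{(d+2)m}$. The network outputs the votes chosen in Section B.2, so it fits $D$. ∎

## C Proof of Theorem 1

Take $c=\min(c_1,\theta)$. We first check the hypotheses of Theorem 3 and bound the cost of both rules.

**Lemma 2.** *If $S\le n^\theta$, the views are separated with probability tending to one.*

*Proof.* Given its partner index and $\lambda$, a view has density at most $2^d\bar p$. Indeed, either it equals $x_i$, or it combines two independent inputs, one of which has coefficient at least $1/2$. So the second separation condition fails with probability at most $CnS2^{-m}$.

Call a view a self-view if its partner is its own example. Some example has two self-views with probability at most $S^2/n$. Self-views of two given distinct examples share a cube with probability at most $\bar p2^{-dm}$.

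In any other pair, one view combines two different inputs. Their first coordinates differ by at least $2^{-m/2}$, except with probability $C2^{-m/2}$. Condition on everything except the $\lambda$ of this view. Sharing a cube with the other view then confines $\lambda$ to an interval of length at most $2^{-m/2}$, which has probability at most $C2^{-\alpha_0m/2}$.

A union bound over at most $(nS)^2$ pairs finishes the proof, since $m\ge(\log_2n)^2$. ∎

**Lemma 3.** *Under the hypotheses of Theorem 3, both rules have cost $K\le W(g)\ln3+o(n)$, where the remainder is deterministic.*

*Proof.* The network $h^\circ$ of Theorem 3 has size at most $W(g)\ln3+O(mn^{1-\theta})$. This proves the claim for the smallest network.

For the random network, we embed $h^\circ$ and switch off the remaining units, following Buzaglo et al. (2024) and Harel et al. (2024). The architecture has $O(n^\theta)$ layers. Extend $h^\circ$ to this depth by copying its output, which adds $o(n)$ to its size. Reserve the required number of units in each layer.

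Consider the event that the reserved subnetwork has the parameters of $h^\circ$ and that every other unit has bias at most $-V/2$. Each of these bias conditions has probability at least $1/4$, and there are $o(n)$ of them. So the event has prior probability at least $\exp(-W(g)\ln3-o(n))$.

On this event, induction over the layers shows that every unreserved unit outputs zero on every training view. This is because its incoming activations sum to at most $n2^{(d+2)m}\le V/2$. Hence the whole network fits $D$. ∎

The next lemma is where a growing $S$ removes the bias of mixing.

**Lemma 4.** *Suppose that $S\to\infty$ and $S\le n^\theta$. For every $\delta>0$ and all large $n$, there is an admissible $g_n$ such that*

$$
\mathbb P\big(W(g_n)\ln3\le n(H+\delta)\big)\to1 .
$$

*Proof.* Let $\ell_\Phi(t,y)=-\ln q_y(\Phi(t))$. This loss is Lipschitz on bounded intervals. There is a polynomial $U$ with

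$$
\mathbb E\,\ell_\Phi(U(X),Y)\le H+\delta/3 .
$$

To obtain it, truncate $\eta$ slightly away from 0 and 1 and apply $\Phi^{-1}$. Approximate the resulting bounded function in $L^1(\mu)$ by a continuous function with the same bound. Then approximate that function uniformly by a polynomial.

The operator $T_\mu$ maps a monomial of degree $k$ to $\mathbb E\lambda^k$ times itself, plus terms of lower degree. Since $\mathbb E\lambda^k>0$, there is a polynomial $v$ with $T_\mu v=U$.

Put $\bar v_i=S^{-1}\sum_jv(z_{ij})$. Conditional independence of the views gives

$$
\mathbb E|\bar v_i-T_{\hat\mu}v(x_i)|\le\sup_\Omega|v|/\sqrt S .
$$

Also $\sup_\Omega|T_{\hat\mu}v-U|\to0$ in probability, because the coefficients of $T_{\hat\mu}v$ are linear in finitely many empirical moments. By the law of large numbers,

$$
\frac1n\sum_i\ell_\Phi(\bar v_i,y_i)\to\mathbb E\,\ell_\Phi(U(X),Y)\quad\text{in probability}.
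$$

Replace $v$ by a step function $v'$ on a fixed dyadic grid, so close to $v$ uniformly that this average changes by at most $\delta/3$. Let $g_n$ be $\frac12+\frac{v'}{2\sqrt S}$, rounded to a multiple of $2^{-m}$. It is admissible for large $n$.

The sum of the Bernoulli votes of example $i$ has mean $S/2+\sqrt S\,\bar v_i'/2+O(S2^{-m})$ and variance $S/4-O(1)$. The Berry–Esseen theorem for independent summands gives

$$
P_i(g_n)=q_{y_i}(\Phi(\bar v_i'))+O(S^{-1/2}),
$$

uniformly in $i$ and in the data. The main term is bounded away from zero because $v'$ is bounded. Taking logarithms proves the lemma. ∎

**Parts 1 and 5.** We have $H\le\ln2<\ln3$. For small $\delta$, Lemma 4 therefore also gives $W(g_n)\le n$ with probability tending to one. By Lemmas 2–4, for every $\delta>0$,

$$
\mathbb P\big(K\le n(H+2\delta)\big)\to1 .
$$

In particular, $\hat h$ fits with probability tending to one. Theorem 2 now gives part 1. Its left side is nonnegative, so it also gives $K/n\ge H-o(1)$ with probability tending to one. This proves part 5.

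**Parts 2–4.** The central limit theorem and the monotonicity of $B_S$ imply

$$
\sup_{|t|\le\sqrt S}\Big|B_S\Big(\frac12+\frac t{2\sqrt S}\Big)-\Phi(t)\Big|\to0. \tag{8}
$$

Let $X$ be an independent test input, and put $t_n=2\sqrt S\,(\hat f(X)-\frac12)$. By part 1 and (8), $\Phi(t_n)\to\eta(X)$ in probability. Equivalently, $t_n\to\Phi^{-1}(\eta(X))$ in probability in $[-\infty,\infty]$.

If $R/S\to\rho\in(0,\infty]$ and $R$ is finite, then (8) with $R$ in place of $S$ gives

$$
B_R(\hat f(X))=\Phi\big(\sqrt{R/S}\;t_n\big)+o(1).
$$

For finite $\rho$, this converges to $\Phi(\sqrt\rho\,\Phi^{-1}(\eta(X)))$. For $\rho=\infty$, it converges to $\mathbf 1\{\eta(X)>1/2\}$ on $\{\eta(X)\ne1/2\}$. The latter limit also holds for $B_\infty(\hat f(X))=\mathbf 1\{t_n>0\}$.

If $R/S\to0$, then on $\{0<\eta(X)<1\}$ the Lipschitz bound on $B_R$ gives

$$
\big|B_R(\hat f(X))-\tfrac12\big|\le\tfrac12\sqrt{R/S}\,|t_n|\to0 .
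$$

The excess error at $X$ is $|2\eta(X)-1|$ times the probability of disagreeing with the Bayes label. Bounded convergence now proves parts 2–4.

**Necessity.** If $R/S\not\to\infty$, pass to a subsequence on which $R/S\to\rho\in[0,\infty)$. The limits above give a strictly positive excess error at almost every input with $\eta\notin\{0,\frac12,1\}$. This proves the last assertion. ∎

## D Proof of Proposition 1

Let $\mu$ be uniform. Set $\eta=0.1$ on a cube $E\subset\Omega$ of small volume $v$, and $\eta=0.9$ elsewhere. All statements about $\hat h$ below hold with probability tending to one.

Choose a constant admissible $g$ with $B_S(g)=0.9+o(1)$. By the law of large numbers,

$$
\frac{W(g)\ln3}{n}\to H+0.8\,v\ln9<H+2v .
$$

For small $v$, this limit is less than $\ln3$. Lemmas 2 and 3 and Theorem 2 give $\|B_S(\hat f)-\eta\|_{L^2(\mu)}\le\sqrt v$. Hence $\|B_S(\hat f)-0.9\|_{L^2(\mu)}\le2\sqrt v$.

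For every $h$, we have $|T_{\hat\mu}h_b-T_\mu h_b|\le\Delta/b$. Together with (4) and Lemma 1, this yields

$$
\|\hat f-T_\mu\hat h\|_{L^1(\mu)}\to0\quad\text{in probability}. \tag{9}
$$

As $S$ is fixed, it follows that

$$
\|B_S(T_\mu\hat h)-0.9\|_{L^2(\mu)}\le3\sqrt v. \tag{10}
$$

**With test-time mixing.** Given $\lambda$, a view of $x$ with a partner drawn from $\mu$ is uniform on $\lambda x+(1-\lambda)\Omega$. Therefore every classifier $h$ satisfies

$$
|T_\mu h(x)-T_\mu h(\tilde x)|\le\mathbb E_\lambda\min\Big\{1,\frac{\|x-\tilde x\|_1}{1-\lambda}\Big\}.
$$

The functions $B_S(T_\mu h)$ are thus equicontinuous, with a modulus that does not depend on $v$. If one of them is below $0.8$ at some point, it is below $0.85$ on a set whose volume is bounded below independently of $v$. For small $v$, this contradicts (10).

So $T_\mu\hat h\ge B_S^{-1}(0.8)>1/2$ on all of $\Omega$. By (9), $\hat f>1/2$ outside a set of vanishing measure. Wherever $\hat f>1/2$, we have $B_R(\hat f)\ge1/2$ for every $R$. The excess error on $E$ is therefore at least $0.4v-o(1)$, uniformly in $R$.

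**Without test-time mixing.** Markov's inequality gives $1-B_S(t)\le2(1-t)$. A mixture $\psi(X,X',\lambda)$ of two independent uniform inputs has density at most $2^d$. Hence (10) implies

$$
0.1-3\sqrt v\le2\int T_\mu(1-\hat h)\,d\mu\le2^{d+1}\mu(\hat h=0).
$$

For small $v$, this gives $\mu(\hat h=0)\ge2v$. So $\hat h$ disagrees with the Bayes label on a set of measure at least $v$ outside $E$, and its excess error is at least $0.8v$.

Both claims hold with $\delta=v/3$. ∎
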